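# Stabilizing Partially Observed Linear Systems by Backward Extrapolation: The Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to stabilize an unknown, partially observed linear system whose stable part satisfies a small-gain condition. Zhang, Nakahira and Qu showed that this number need not depend on the state dimension. Their bound is quadratic in a horizon that depends on the stable and unstable spectral gaps and on the conditioning of the system. Suppose there are $d_u$ inputs and at most $k$ unstable eigenvalues, each of modulus at least $1+\eta$. Suppose also that the stable part has gain at most $\beta$ and that the small-gain condition has slack $\epsilon$. With exact measurements, we prove that the minimax sample complexity is $\Theta\big(d_u(k+\log(\beta/\epsilon))/\eta\big)$, with absolute constants. Measurement noise enters only inside the logarithm. The upper bound needs no stable spectral gap, diagonalizability, or bound on the system matrices or their Gramians. The lower bound covers all adaptive randomized experiments. With more samples, the same algorithm also works without the small-gain condition.

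## 1 Introduction

Many methods for learning to control begin with a stabilizing controller, so obtaining one from data is a basic problem. We study it for the linear time-invariant (LTI) system
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+v_t. \tag{1}
$$
Here $x_t\in\mathbb R^n$ is hidden, $u_t\in\mathbb R^{d_u}$, $y_t\in\mathbb R^{d_y}$, and the $v_t\sim\mathcal N(0,\sigma_v^2I)$ are independent.

Zhang, Nakahira and Qu [1] split the transfer function into an unstable part of order $k$ and a stable part. They estimate the first and treat the second as model error. Under a small-gain condition with slack $\epsilon$, and for a diagonalizable unstable part, their Theorem 5.3 uses on the order of
$$
d_u\bar m^2+\sigma^2(d_u+d_y)\,\bar m\log\frac{\bar m}{\delta}\quad\text{samples},\qquad
\bar m\asymp\alpha+\frac{\log L}{1-|\lambda_{k+1}|}+\frac1\eta\log\frac{\kappa_o\kappa_cL}{\mu\eta\epsilon}. \tag{2}
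$$
The eigenvalues $\lambda_i$ are ordered by decreasing modulus, $\eta=|\lambda_k|-1$, $\sigma$ is the noise-to-input ratio, and $\delta$ is the failure probability. The constant $L$ bounds various norms and transients. The $\alpha$-step observability and controllability matrices of the unstable part have condition numbers $\kappa_o,\kappa_c$ and least singular value $\mu$. For a large Jordan block, their bound grows from $O(k^2)$ to $\tilde O(k^4)$. This leaves a natural question.

*Which of the quantities in (2) does stabilization depend on, and at what rate?*

**Contribution.** Let $\beta$ bound the gain of the stable part. We show that, with exact measurements, the minimax sample complexity is
$$
N^*\asymp\frac{d_u}{\eta}\Big(k+\log\frac\beta\epsilon\Big). \tag{3}
$$
Noise adds a logarithmic term, which we also bound from both sides.

The upper bound is linear in the horizon where (2) is quadratic. It contains none of $|\lambda_{k+1}|,L,\mu,\kappa_o,\kappa_c$, and it allows any Jordan structure. A second bound for the same algorithm, stated in the parameters of [1], improves (2) for well-conditioned systems too. The algorithm can also learn an initial segment of the stable impulse response. This removes the small-gain condition, a problem left open in [1].

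The lower bound rests on two facts. A successful learner must return a controller that is robust to every admissible stable part. Also, under a suitable prior, even an exact output sample carries little information about the plant at one evaluation point near the unit circle.

**Related Work.**

*Learning only the unstable modes.* This approach was developed for state measurements in [2, 3]. Toso, Ye and Anderson [4] allow Jordan blocks in that setting and obtain $\tilde O(k^2d_u)$ samples for their policy-gradient phase. For output measurements, [1] is the closest result we know. We take its decomposition, its lifted Hankel matrix and its use of robust synthesis. Static output feedback is learned by policy gradient in [5].

*System identification.* Markov parameters of possibly unstable systems are estimated from multiple rollouts in [6], and non-causal expansions of unstable systems are estimated in [7]. Backward prediction with a truncated singular value decomposition (SVD) goes back to Kumaresan and Tufts [8]. Our addition is an extrapolation bound that does not involve the size or conditioning of the signal. The use of Blaschke products to bound matrix powers is also known; see [9].

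*Hardness of stabilization.* Lower bounds with state measurements appear in [10, 11, 12]. The work [13] studies pairs of plants that no dynamic controller stabilizes together, including pairs with opposite input signs. We use that classical obstruction for a single input. Shortest experiments with state data are studied in [14]. In our lower bound, the information is hidden by the unknown stable dynamics, even when there is no noise.

## 2 Problem Statement

**Notations.** We write $\|\cdot\|$ for Euclidean and spectral norms, $X^+$ for the pseudoinverse, and $\|G\|_\infty=\max_{|z|=1}\|G(z)\|$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Transfer functions are real-rational. They are *stable* if they have no pole in $|z|\ge1$, including infinity. Unstable poles are counted by McMillan degree.

**Learn-to-stabilize.** The learner runs rollouts of (1) from $x_0=0$, and each time step costs one sample. It may choose inputs and rollout lengths adaptively and at random. Inputs satisfy $\|u_t\|\le\sigma_u\sqrt{d_u}$, the root-mean-square size of the inputs in [1]. Put $\sigma=\sigma_v/\sigma_u$.

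**Goal.** After at most $N$ samples, the learner must return an LTI controller $K$, of any finite order, that stabilizes $G(z)=C(zI-A)^{-1}B$.

### 2.1 Background on robust stabilization

We say that $K$ *stabilizes* $G$ if $\begin{bmatrix}I&-K\\-G&I\end{bmatrix}$ has a stable inverse. For strictly proper $G$, this makes $K$ proper and gives internal stability for every stabilizable and detectable realization. The *margin* of $G$ is
$$
s(G)=\sup_{K\text{ stabilizing }G}\|K(I-GK)^{-1}\|_\infty^{-1},
$$
which is infinite for stable $G$.

If $G=\sum_{t\in\mathbb Z}c_tz^t$ on the unit circle, let $h_1(G)\ge h_2(G)\ge\cdots$ be the singular values of the Hankel operator $[c_{i+j-1}]_{i,j\ge1}$. Adding a stable function does not change them. We use the following classical results.

**Lemma 2.1.** Let $G,G'$ have no poles on the unit circle, and let $G$ have $j$ unstable poles.

- (a) Exactly $j$ of the $h_i(G)$ are nonzero, and $|h_i(G)-h_i(G')|\le\|G-G'\|_\infty$ for all $i$ [16].
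- (b) If $j\ge1$, then $s(G)=h_j(G)$ [17].
- (c) Suppose $K$ stabilizes $G$, the plant $G'$ has $j$ unstable poles, and $\|G-G'\|_\infty\|K(I-GK)^{-1}\|_\infty<1$. Then $K$ stabilizes $G'$ [17, 18].
- (d) For each $i$, some $\hat G$ with at most $i$ unstable poles satisfies $\|G-\hat G\|_\infty\le h_{i+1}(G)$ [15, 16].

State-space formulas for the approximant and for the robust controllers are given in [16, 17]. They pass to discrete time by the bilinear transform.

## 3 Algorithm Idea

### 3.1 Decomposition of the dynamics

Write $G=F+\Delta$, where both terms are strictly proper, $\Delta$ is stable, and all poles of $F$ lie in $|z|>1$. Let $(A_1,B_1,C_1)$ be a minimal realization of $F$. Since $A_1$ is invertible, we can define
$$
g_t=CA^{t-1}B\quad(t\ge1),\qquad f_t=C_1A_1^{t-1}B_1\quad(t\in\mathbb Z).
$$
On the unit circle,
$$
\Delta(z)=\sum_{t\ge1}(g_t-f_t)z^{-t},\qquad F(z)=-\sum_{t\le0}f_tz^{-t}. \tag{4}
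$$
So the frequency response of $F$ is determined by the continuation of its impulse response to negative times. We write $\Delta_{[r]}$ for the first $r$ terms of the series for $\Delta$, with $\Delta_{[0]}=0$.

### 3.2 Running the Hankel matrices backward

For a window length $m$ and $j\in\mathbb Z$, let
$$
H_j=[f_{jm+i+l-1}]_{i,l=1}^m=\mathcal OA_1^{jm}\mathcal C.
$$
Here $\mathcal O$ stacks $C_1,\dots,C_1A_1^{m-1}$, and $\mathcal C=[B_1,\dots,A_1^{m-1}B_1]$. Let $\theta_m$ be the least value of $\max(\|P\|,\|Q\|)$ over matrices satisfying
$$
H_{j-1}=PH_j=H_jQ\qquad\text{for all }j\in\mathbb Z, \tag{5}
$$
with $\theta_m=\infty$ if there are none. Unstable responses decay backward in time, so $\theta_m$ is small for large $m$.

The data give $H_0$ and $H_1$ with error at most $\|\Delta\|_\infty$ plus noise. We fit $P$ from these two matrices and iterate it. Going backward shrinks the error, so there is no need to wait for the stable response to decay.

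### 3.3 Robust controller design

The extrapolated coefficients approximate $F$ on the unit circle, but the resulting model may have spurious unstable poles. Lemma 2.1(d) removes them. A controller that is nearly optimally robust for the reduced model then stabilizes $G$ by Lemma 2.1(c).

## 4 Algorithm

The inputs are bounds $k,\beta,\epsilon$, a confidence level $\delta$, integers $m>r\ge0$, and a number $M$ of rollouts divisible by $d_u$. Set $\nu(0)=0$ and
$$
\nu(T)=4\sigma\sqrt{\frac TM}\Big(\sqrt{d_u}+\sqrt{d_y}+\sqrt{2\log(32T/\delta)}\Big),
$$
$$
\bar\beta=\beta+\nu(3m),\qquad \theta=\frac{\epsilon}{640\min(k,m)\,\bar\beta}. \tag{6}
$$

**Step 1: Collecting data.** For each input coordinate $i$, run $M/d_u$ rollouts of length $3m$ with $u_0=\sigma_u\sqrt{d_u}\,e_i$ and zero input afterwards. Average and rescale the outputs to get $\hat g_1,\dots,\hat g_{3m-1}$. Form $\hat H_j=[\hat g_{jm+i+l-1}]_{i,l=1}^m$ for $j=0,1$.

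**Step 2: Extrapolating.** Obtain $\tilde H$ from $\hat H_1$ by setting to zero all singular values at most $\bar\beta/\theta$. Put
$$
\hat P=\hat H_0\tilde H^+.
$$
For a matrix $X$ with $m\times m$ blocks and $1\le i\le2m-1$, let $[X]_i$ be the block in position $(\lceil i/2\rceil,\lfloor i/2\rfloor+1)$. Thus $[H_j]_i=f_{jm+i}$. For each integer $t<m$, take the least $j\ge1$ with $t+jm\ge1$, and put $\hat f_t=[\hat P^j\hat H_0]_{t+jm}$. Define
$$
\tilde F(z)=-\sum_{i=1}^mz^{-i}\big[z^m\hat P(I-z^m\hat P)^{-1}\hat H_0\big]_i,\qquad
\tilde G=\tilde F+\sum_{t=1}^r(\hat g_t-\hat f_t)z^{-t}.
$$
When $\|\hat P\|<1$, we have $\tilde F=-\sum_{t\le0}\hat f_tz^{-t}$ on the unit circle. If $\|\hat P\|\ge1$, declare failure.

**Step 3: Designing the controller.** Let $\hat k$ be the number of $h_i(\tilde G)$ exceeding $\epsilon/2$. If $\hat k=0$, return $K=0$. Otherwise apply Lemma 2.1(d) to $\tilde G$ with $i=\hat k$, obtaining $\hat G$. Return a controller stabilizing $\hat G$ with
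$$
\|K(I-\hat GK)^{-1}\|_\infty^{-1}\ge s(\hat G)-\epsilon/4.
$$

## 5 Main Results

Fix an integer $k\ge1$ and numbers $0<\eta\le1$ and $0<\epsilon\le\beta$.

**Assumption 5.1.** System (1) is stabilizable and detectable. At most $k$ eigenvalues of $A$ have modulus at least $1$, and each of these has modulus at least $1+\eta$.

**Assumption 5.2.** $\|\Delta\|_\infty\le\beta$ and $\|\Delta-\Delta_{[r]}\|_\infty+\epsilon\le s(F)$.

The small-gain condition of [1] gives the second inequality with $r=0$ and $\epsilon=3\epsilon_*$, where $\epsilon_*$ is their slack parameter.

**Optional conditioning parameters.** For the second bound below, let $L\ge1$, $0<\mu\le1$ and $\alpha$ satisfy the following: $\|B_1\|,\|C_1\|\le L$; $\|A_1^{-t}\|\le Le^{-\eta t/4}$ for $t\ge0$; and the $\alpha$-step observability and controllability matrices of $(A_1,B_1,C_1)$ have rank equal to the order of $F$, with singular values at least $\mu$. The constants of [1] have these properties, after capping $\mu$ at $1$.

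**Theorem 5.3 (upper bound).** Suppose Assumptions 5.1 and 5.2 hold. Let $0<\delta<1$, and let $M$ be a positive multiple of $d_u$ with $\nu(r)\le\epsilon/10$. For $r=0$, one may take $M=d_u$. Put $\bar\sigma=\sigma\sqrt{(d_u+d_y+\log(1/\delta))/M}$ and
$$
m_1=\frac1\eta\Big(k+\log\frac{\beta+\bar\sigma/\eta}{\epsilon}\Big),\qquad
m_2=\alpha+\frac1\eta\log\frac{2L(\beta+\bar\sigma/\eta)}{\mu\eta\epsilon}.
$$
There is an absolute constant $C_*$ such that, if $m>r$ and $m\ge C_*\min(m_1,m_2)$, the algorithm stabilizes (1) with probability at least $1-\delta$. It uses $3mM$ samples.

Let $\mathcal P$ be the class of systems with $d_u$ inputs, $d_y$ outputs and any state dimension that satisfy both assumptions with $r=0$. Let $N^*$ be the least budget with which some learner stabilizes each member of $\mathcal P$ with probability at least $2/3$.

**Theorem 5.4 (minimax sample complexity).** For all values of the parameters,
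$$
\frac{d_u}{\eta}\Big(k+\log\frac{\beta+\sigma\sqrt\eta}{\epsilon}\Big)\ \lesssim\ N^*\ \lesssim\ \frac{d_u}{\eta}\Big(k+\log\frac{\beta+\sigma\sqrt{d_y}/\eta}{\epsilon}\Big).
$$
For $\sigma=0$, the lower bound holds even with unbounded inputs.

The two sides agree up to absolute constants when $\sigma\sqrt{d_y}\le\eta\beta$, which gives (3). They also agree at every noise level once $k+\log(\beta/\epsilon)\ge\log(d_y/\eta)$.

**Comparison with (2).** Under the hypotheses of [1], we have $\|\Delta\|_\infty+\epsilon\le s(F)\le\|F\|_\infty\le L^3/\eta$. So we may take $\beta=L^3/\eta$. For $\mu,\epsilon\le1$, the bound $m_2$ gives
$$
N\lesssim d_u\Big(\alpha+\frac1\eta\log\frac{2L}{\mu\eta\epsilon}\Big)+\frac{d_u}{\eta}\log(1+\bar\sigma).
$$
In the regime of (2), the first term is $O(d_u\bar m)$ and omits the stable gap. The second is logarithmic in the noise level, whereas (2) is quadratic in it.

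**Beyond the small-gain condition.** Every system satisfying Assumption 5.1 satisfies Assumption 5.2 for some $r,\beta,\epsilon$. For instance, suppose $\|g_t-f_t\|\le L_s(1-\eta_s)^t$ and $\epsilon\le s(F)/2$. Then Theorem 5.3 applies with
$$
r=\Big\lceil\frac1{\eta_s}\log\Big(1+\frac{L_s}{\eta_s\epsilon}\Big)\Big\rceil,\qquad
M\asymp d_u+\frac{\sigma^2r\,(d_u+d_y+\log(r/\delta))}{\epsilon^2}.
$$
The sample size remains independent of $n$. The next result shows that some information on the tail of $\Delta$ is indispensable here.

**Theorem 5.5 (small-gain threshold).** Let $F\ne0$ have one output, and let $\gamma>s(F)$. For every learner with a finite budget, the infimum of its success probability over the plants $F+\Delta$ with $\|\Delta\|_\infty\le\gamma$ is zero. This holds even if it knows $F$ and observes exact outputs.

For $\gamma<s(F)$, Theorem 5.3 applies with $r=0$, $\beta=s(F)$ and $\epsilon=s(F)-\gamma$. So the threshold is sharp.

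**Scope.** As in the theorem of [1], we allow resets and have no process noise. The lower bound is a worst case over $\mathcal P$, and subclasses with a known stable gap or good conditioning may be easier. We do not claim optimality for $r>0$. The order of our controller may exceed $k$.

## 6 Proof Outline

Steps 1–3 prove the upper bound and Steps 4–5 prove the lower bounds. The proofs are in Appendices A–E.

**Step 1.** We bound the data error and the contraction factor $\theta_m$.

**Lemma 6.1.** With probability at least $1-\delta$,
$$
\|\hat H_j-H_j\|\le\bar\beta\quad(j=0,1),\qquad\Big\|\sum_{t=1}^r(\hat g_t-g_t)z^{-t}\Big\|_\infty\le\nu(r). \tag{7}
$$

**Lemma 6.2.** (a) $\theta_m\le2\cdot4^ke^{-\eta m/4}$ whenever the right side is at most $1$. (b) For $m\ge\alpha$, $\theta_m\le\sqrt m\,L^3\mu^{-1}e^{-\eta(m-\alpha)/4}$.

**Step 2.** Extrapolation is accurate, however large $F$ is.

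**Lemma 6.3.** If (7) holds and $\theta_m\le\theta$, then $\|\hat P\|<1$ and $\sum_{t<m}\|\hat f_t-f_t\|\le\epsilon/10$.

**Step 3.** This accuracy suffices for control.

**Proposition 6.4.** If also $\nu(r)\le\epsilon/10$, the returned controller stabilizes $G$.

**Step 4.** A finite experiment never sees the tail of $\Delta$, and this forces robustness.

**Lemma 6.5.** Let $F$ have one output and let $\gamma>0$. Suppose a learner with budget $N$ stabilizes each $F+\Delta$ with $\|\Delta\|_\infty\le\gamma$ with probability at least $p_0$. Run it on $F+\Delta_0$, where $\|\Delta_0\|_\infty\le\gamma/4$. Then, with probability at least $p_0$, its output stabilizes $F$ and satisfies $\|K(1-FK)^{-1}\|_\infty\le1/\gamma$.

Taking $\Delta_0=0$ proves Theorem 5.5, since no such controller exists when $\gamma>s(F)$.

**Step 5.** A robust controller reveals information about $F$, which the learner can acquire only slowly.

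**Proposition 6.6.** The following bounds hold. The first three allow exact outputs and unbounded inputs.

- (i) $N^*\gtrsim k/\eta$.
- (ii) $N^*\gtrsim(d_u-1)k/\eta$.
- (iii) $N^*\gtrsim(d_u/\eta)\log(\beta/\epsilon)$ if $\beta/\epsilon\ge10^9$.
- (iv) $N^*\gtrsim(d_u/\eta)\log(\sigma\sqrt\eta/\beta)$ if $\sigma\sqrt\eta/\beta\ge400e^2$.

When the condition in (iii) or (iv) fails, the corresponding logarithm is at most a constant and is absorbed by $k$. Adding the bounds gives the lower half of Theorem 5.4. The upper half is Theorem 5.3 with $r=0$, $M=d_u$ and $\delta=1/3$.

## A Proof of Step 1: Data Error and Contraction

Throughout the appendices, $\lambda=1+\eta$ and $a=1/\lambda\in[1/2,1)$.

*Proof of Lemma 6.1.* The errors $\hat g_t-g_t$ have independent $\mathcal N(0,\sigma^2/M)$ entries. Put $\Xi_T=\sum_{t=1}^T(\hat g_t-g_t)z^{-t}$. At a fixed point of the circle, the real and imaginary parts of $\Xi_T$ each have i.i.d. Gaussian entries of variance at most $T\sigma^2/M$.

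A standard Gaussian $d_y\times d_u$ matrix has norm above $\sqrt{d_u}+\sqrt{d_y}+x$ with probability at most $e^{-x^2/2}$ [19]. By Bernstein's inequality for trigonometric polynomials, $\|\Xi_T\|_\infty$ is at most twice its maximum over $8T$ equally spaced points. A union bound gives $\|\Xi_T\|_\infty\le\nu(T)$ with probability at least $1-\delta/2$.

Apply this with $T=3m-1$, and with $T=r$ if $r\ge1$. After its block columns are reversed, $\hat H_j-H_j$ is a submatrix of the operator of multiplication by $\Delta+\Xi_{3m-1}$. Its norm is therefore at most $\bar\beta$. ∎

*Proof of Lemma 6.2.* Suppose $\|\mathcal OA_1^{-m}x\|\le c\|\mathcal Ox\|$ for all $x$. Then $\mathcal Ox\mapsto\mathcal OA_1^{-m}x$ extends to a matrix $P$ of norm at most $c$ that satisfies (5). The transposed system gives $Q$ in the same way. It remains to find $c$.

(a) Put $\varrho=4^ke^{-\eta m/4}\le1/2$ and $V=A_1^{-1}$. By observability,
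$$
\|x\|_o^2=\sum_{t=-\infty}^{m-1}\|C_1A_1^tx\|^2
$$
defines a Hilbert norm. In this norm $V$ is a contraction. We claim that $\|V^m\|_o\le\varrho$.

Let $\mathsf B$ be the Blaschke product whose zeros are the eigenvalues of $V$, with multiplicity. Then $\mathsf B(V)=0$. On $|w|=\sqrt a$, each of its at most $k$ factors has modulus at least
$$
\frac{\sqrt a-a}{1-a^{3/2}}=\frac1{1+\sqrt a+1/\sqrt a}\ge\frac14.
$$
Hence $\varphi=w^m/\mathsf B$ is bounded there by $4^ka^{m/2}\le\varrho$.

Write $\varphi=\sum_j\varphi_jw^j$ for $|w|>a$, and set $\psi=\sum_j\varphi_ja^{(j+|j|)/2}w^j$. On the unit circle, $\psi$ is a Poisson average of $\varphi(\sqrt a\,\cdot)$, so $|\psi|\le\varrho$. Also, $\psi-\varphi$ is a polynomial. Thus $\mathsf B\psi=w^m+\mathsf B(\psi-\varphi)$ is analytic near the closed disc, is bounded on it by $\varrho$, and takes the value $V^m$ at $V$. Von Neumann's inequality proves the claim.

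Since $\|x\|_o^2=\|V^mx\|_o^2+\|\mathcal Ox\|^2$, we conclude that
$$
\|\mathcal OA_1^{-m}x\|\le\|V^mx\|_o\le\frac{\varrho}{\sqrt{1-\varrho^2}}\|\mathcal Ox\|\le2\varrho\|\mathcal Ox\|.
$$

(b) We have $\|\mathcal OA_1^{-m}x\|\le\sqrt mL^2\|x\|$. The last $\alpha$ blocks of $\mathcal O$ give $\|\mathcal Ox\|\ge\mu\|A_1^{m-\alpha}x\|\ge\mu L^{-1}e^{\eta(m-\alpha)/4}\|x\|$. ∎

## B Proof of Step 2: Extrapolation Error

*Proof of Lemma 6.3.* Take $P,Q$ as in (5), with norms at most $\theta$. Since $\epsilon\le\bar\beta$, we have $\theta\le1/10$. The matrix $H_1$ has rank at most $k$, so (7) gives
$$
\operatorname{rank}\tilde H\le k,\qquad\|\tilde H^+\|\le\theta/\bar\beta,\qquad\|\tilde H-H_1\|\le1.1\,\bar\beta/\theta.
$$
Let $R=\hat H_0-P\tilde H=(\hat H_0-H_0)-P(\tilde H-H_1)$. Then $\|R\|\le2.1\bar\beta$ and
$$
\hat P=P\tilde H\tilde H^++R\tilde H^+,\qquad\text{so}\qquad\|\hat P\|\le3.1\,\theta<1.
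$$
Moreover, $(\hat P-P)\tilde H=R\tilde H^+\tilde H$. Therefore
$$
\|(\hat P-P)H_1\|\le2.1\bar\beta+4.1\theta\cdot1.1\bar\beta/\theta\le7\bar\beta.
$$

Put $D_j=\hat P^j\hat H_0-H_{-j}$. Since $H_{1-j}=H_1Q^j$,
$$
D_j=\hat PD_{j-1}+(\hat P-P)H_1Q^j\qquad(j\ge1).
$$
Thus $\|D_j\|\le3.1\theta\|D_{j-1}\|+7\bar\beta\theta^j$, with $\|D_0\|\le\bar\beta$. Summing gives
$$
\sum_{j\ge1}\|D_j\|\le\frac{3.1+7/(1-\theta)}{1-3.1\theta}\,\bar\beta\theta\le16\bar\beta\theta.
$$

Each $D_j$ has rank at most $2k$. Along any one block diagonal, the sum of the block norms is at most the nuclear norm, because the top singular vectors of those blocks embed as orthonormal families. This sum is therefore at most $\min(2k,m)\|D_j\|$.

The errors $\hat f_t-f_t$ are distinct blocks of the matrices $D_j$, and they lie on two block diagonals. By (6),
$$
\sum_{t<m}\|\hat f_t-f_t\|\le64\min(k,m)\,\bar\beta\theta=\epsilon/10.\qquad∎
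$$

## C Proof of Step 3: Stabilization

*Proof of Proposition 6.4.* By (4), (7) and Lemma 6.3,
$$
\|\tilde F-F\|_\infty\le0.1\epsilon,\qquad\|\tilde G-F-\Delta_{[r]}\|_\infty\le0.2\epsilon.
$$
Since $\tilde G-\tilde F$ is stable, $|h_i(\tilde G)-h_i(F)|\le0.1\epsilon$ for all $i$. Let $k_0$ be the order of $F$. Its $k_0$ nonzero Hankel singular values are at least $s(F)\ge\epsilon$, so $\hat k=k_0$. This settles the case $k_0=0$.

Otherwise $\|\hat G-\tilde G\|_\infty\le0.1\epsilon$, and so $h_{k_0}(\hat G)\ge s(F)-0.2\epsilon>0$. Hence $\hat G$ has exactly $k_0$ unstable poles and $s(\hat G)\ge s(F)-0.2\epsilon$. Assumption 5.2 now yields
$$
\|G-\hat G\|_\infty\le\|\Delta-\Delta_{[r]}\|_\infty+0.3\epsilon\le s(F)-0.7\epsilon\le s(\hat G)-0.5\epsilon.
$$
Lemma 2.1(c) applies to the returned controller. ∎

*Proof of Theorem 5.3.* It remains to check that $\theta_m\le\theta$. Put $\Lambda=(\beta+\bar\sigma/\eta)/\epsilon\ge1$. Since $\nu(3m)\lesssim\bar\sigma m$, we have $1/\theta\lesssim\min(k,m)\Lambda(1+\eta m)$. Take $C_*$ large.

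For $m\ge C_*m_1$, Lemma 6.2(a) gives
$$
\theta_m/\theta\lesssim k4^k\Lambda(1+\eta m)e^{-\eta m/4}.
$$
For $m\ge C_*m_2\ge2\alpha$, Lemma 6.2(b) gives
$$
\theta_m/\theta\lesssim L^3\mu^{-1}\eta^{-3/2}\Lambda(1+\eta m)^{5/2}e^{-\eta m/8}.
$$
In either case the ratio is at most $1$ for a large enough absolute constant $C_*$. ∎

## D Proof of Step 4: Success Forces Robustness

From now on we use the variable $w=1/z$. Stable functions are analytic on the closed unit disc, and strictly proper functions vanish at $0$. For $0<p<1$, write $b_p(w)=(w-p)/(1-pw)$.

Write a strictly proper single-output plant as $G=\mathsf N/\mathsf B$, where $\mathsf B$ is the Blaschke product of its unstable poles and $\mathsf N$ is a stable row. Write $K=\mathsf y/\mathsf x$, where the real polynomial column $\mathsf y$ and the real polynomial $\mathsf x$ have no common zero. By the coprime factor criterion [18], $K$ stabilizes $G$ exactly when
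$$
\chi=\mathsf{Bx}-\mathsf{Ny}
$$
has no zero in the closed disc. In that case $X=\mathsf x/\chi$ and $Y=\mathsf y/\chi$ are stable, and
$$
\mathsf BX=1+\mathsf NY,\qquad\|K(1-GK)^{-1}\|_\infty=\|Y\|_\infty. \tag{8}
$$
We record two consequences.

- **(D1)** Suppose $Y$ and $X=(1+\mathsf NY)/\mathsf B$ are stable. Then $X(0)\ne0$ and $Y/X$ stabilizes $G$, so $s(G)\ge1/\|Y\|_\infty$. Stability of $(1+\mathsf NY)/\mathsf B$ is unaffected by adding $\mathsf B$ times a stable row to $\mathsf N$.
- **(D2)** For a stabilizing controller, $\chi$ has the sign of $\mathsf B(0)\mathsf x(0)$ on $[0,1]$. So $K$ and $\mathsf B$ determine $Y(p)$ up to a positive factor.

*Proof of Lemma 6.5.* We first choose real polynomial rows $\Psi_j$ with $\|\Psi_j\|_\infty\le1$ and the following property. For every arc of length $1/j$ and every complex unit row $h$, some value of $\Psi_j$ on the arc lies within $1/j$ of a unimodular multiple of $h$.

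To construct $\Psi_j$, divide the open upper half-circle into short arcs and prescribe a fine net of unit rows at distinct points of each. Extend this to a continuous, conjugate-symmetric map from the circle to the unit ball. Take a close Fejér approximation and multiply it by a power of $w$.

For integers $D,D'\ge N$, define
$$
\Delta_{j,D,D'}=(1-w^D)^2\Delta_0+\gamma\,w^{D'}\Big(\frac{1+w^D}{2}\Big)^2\Psi_j.
$$
Its norm is at most $\gamma$, because $|1-w^D|^2+|1+w^D|^2=4$ on the circle. It agrees with $\Delta_0$ modulo $w^N$. So the learner's output has the same law on all these plants as on $F+\Delta_0$.

Let $\mathcal S_{j,D,D'}$ be the set of controllers that stabilize $F+\Delta_{j,D,D'}$. Each has probability at least $p_0$. By the reverse Fatou lemma, so does
$$
\mathcal S=\limsup_j\,\limsup_D\,\limsup_{D'}\ \mathcal S_{j,D,D'}.
$$
Fix $K=\mathsf y/\mathsf x\in\mathcal S$. Write $F=\mathsf N/\mathsf B$ and $\chi=\mathsf{Bx}-\mathsf{Ny}$. Since $K$ is proper, $\chi(0)\ne0$.

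*The gain bound.* The characteristic function for $F+\Delta_{j,D,D'}$ is $\varphi-w^{D'}\psi$, where
$$
\varphi=\chi-\mathsf B(1-w^D)^2\Delta_0\mathsf y,\qquad\psi=\gamma\mathsf B\Big(\frac{1+w^D}2\Big)^2\Psi_j\mathsf y.
$$
Fix $j,D$ for which this has no zero in the closed disc for infinitely many $D'$. We claim that $|\psi|\le|\varphi|$ on the circle.

If not, then since $\varphi\not\equiv0$, some $\zeta$ on the circle has $|\psi(\zeta)|>|\varphi(\zeta)|>0$. Take $D'$-th roots of unity $\zeta_{D'}\to\zeta$ and substitute $w=\zeta_{D'}e^{\omega/D'}$. The characteristic functions converge, locally uniformly in $\omega$, to $\varphi(\zeta)-e^\omega\psi(\zeta)$. This limit has a zero with $\operatorname{Re}\omega<0$. Hurwitz's theorem gives a zero in the disc for all large $D'$, a contradiction.

At the $D$-th roots of unity, the claim reads $\gamma|\Psi_j\mathsf y|\le|\chi|$. Letting $D\to\infty$ along the admissible values extends this to the whole circle. Letting $j\to\infty$ in the same way gives
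$$
\gamma\|\mathsf y\|\le|\chi|\quad\text{on the circle}. \tag{9}
$$
In particular, $\chi$ has no zero on the circle, since $\mathsf x$ and $\mathsf y$ would both vanish there.

*Stabilization of $F$.* Fix an admissible $j$ and let $D,D'\to\infty$ through admissible pairs. The characteristic functions converge locally uniformly in the open disc to $\chi_0=\chi-\mathsf B\Delta_0\mathsf y$. Since $\chi_0(0)\ne0$, Hurwitz's theorem shows that $\chi_0$ has no zero there. By (9), $|\chi_0-\chi|\le|\chi|/4$ on the circle. Rouché's theorem shows that $\chi$ has no zero in the disc. The lemma follows from (8) and (9). ∎

## E Proof of Step 5: The Lower Bounds

### E.1 The information in one sample

Fix $p\in[1/2,1)$ and put $R=p^{-1/4}$. Define
$$
\phi_c(w)=\frac{1-cp}{1-cw},\qquad\|f\|_*^2=\frac1{1-p}\int_0^{2\pi}\|f(Re^{i\vartheta})\|^2\frac{d\vartheta}{2\pi}.
$$
Then $\phi_c(p)=1$ and $\|\phi_p\|_\infty\le2$. For a row $f$ analytic on $|w|\le R$, Cauchy–Schwarz and the inequality $1-R^{-2}\ge(1-p)/2$ give
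$$
\|f\|_\infty\le\sqrt2\,\|f\|_*. \tag{10}
$$

**Lemma E.1.** For each $\kappa\in(0,1)$ there is a constant $C_\kappa$ such that, for all $p,d,N$, there is a random real-rational row
$$
W=\phi_p\,q+E,\qquad q\sim\mathcal N(0,I_d/d),
$$
with the following properties.

- (a) $E$ is analytic on $|w|\le R$, $E(p)=0$, and $\mathbb E\|E\|_*^2\le\kappa^2$.
- (b) Let a learner take at most $N$ exact samples from $G_0+gW$. Here $G_0$ and the scalar $g$ are known and strictly proper, and $W$ acts on $d$ of the inputs. Then its data and random choices are functions of a larger transcript. Given that transcript, $q$ is Gaussian with covariance $\Sigma/d$, where
$$
\operatorname{tr}(I-\Sigma)\le\log\det\Sigma^{-1}\le C_\kappa N\log(1/p). \tag{11}
$$

*Proof.* Let $\rho=p^{3/2}$ and $c=p^J$. The integer $J\ge1$ and a number $\tau\in(0,1)$ will depend only on $\kappa$. With standard Gaussian rows $\xi_t$, independent of each other and of $q$, set
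$$
Z(\zeta)=\frac{\sqrt{1-\rho^2}}{1-\rho\zeta}\sqrt d\,q+\tau b_\rho(\zeta)\sum_{t=0}^{N-1}\xi_t\zeta^t,\qquad
W(w)=\sqrt{\frac{1-\rho^2}{d}}\;\frac{\phi_p\phi_c}{\phi_{p^2}}\,Z(\sqrt p\,w).
$$

(a) The first term of $Z$ contributes $\phi_p\phi_cq$ to $W$. So $E=E_1+E_2$, where
$$
E_1=\phi_p(\phi_c-1)q=(1-p^2)\,b_p(w)\frac{c}{1-cw}\,q
$$
and $E_2$ is the contribution of the $\xi_t$. Both are analytic on $|w|\le R$ and vanish at $p$.

On $|w|=R$ we have $|1-pw|\ge\frac34(1-p)$. Hence $b_p=(\phi_p-1)/p$ and $\phi_p/\phi_{p^2}$ are bounded there by absolute constants. Also $|b_\rho(\sqrt pw)|\le1$ and $c^2R^2\le c$. It follows that
$$
\mathbb E\|E_1\|_*^2\lesssim\frac{(1-p)c}{1-c}\le\frac1J,\qquad
\mathbb E\|E_2\|_*^2\lesssim\tau^2\,\frac{1-p^3}{1-\sqrt p}\cdot\frac{(1-cp)^2}{(1-p)(1-c)}\lesssim\tau^2J^2.
$$
Choose $J$ large and then $\tau$ small.

(b) Let the transcript consist of the learner's random choices and the responses of the system $Z(\sqrt p\,w)$ to its inputs. These determine its observations. The response at time $t$ of a rollout is the inner product, in the Hardy space $H^2$, of $Z$ with
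$$
\pi_t(\zeta)=\sum_{j=0}^tp^{j/2}u_{t-j}^{\top}\zeta^j.
$$
The backward shift $f\mapsto(f-f(0))/\zeta$ sends $\pi_t$ to $\sqrt p\,\pi_{t-1}$, where $\pi_{-1}=0$. So the span $\mathcal K$ of these polynomials over all rollouts is invariant under it. The restriction $S$ of the shift to $\mathcal K$ is nilpotent, and $\dim\mathcal K\le N$.

Define $\Gamma:\mathcal K\to\mathbb R^d$ by $\Gamma f=\sqrt{1-\rho^2}f(\rho)$. We have $f(\rho)=((I-\rho S)^{-1}f)(0)$ and $\|f(0)\|^2=\|f\|^2-\|Sf\|^2$. Consequently
$$
\begin{aligned}
(I-\rho S)^*(I-\Gamma^*\Gamma)(I-\rho S)&=(I-\rho S)^*(I-\rho S)-(1-\rho^2)(I-S^*S)\\
&=(\rho I-S)^*(\rho I-S).
\end{aligned}
$$
Taking determinants and using nilpotence gives
$$
\det(I-\Gamma^*\Gamma)=\rho^{2\dim\mathcal K}. \tag{12}
$$
This is a finite-dimensional form of a standard identity for characteristic functions of contractions [20].

The function $\sqrt{1-\rho^2}/(1-\rho\zeta)$ and the functions $b_\rho\zeta^t$, $t\ge0$, form an orthonormal basis of scalar $H^2$. Elements of $\mathcal K$ have degree less than $N$. For fixed $\mathcal K$, the projection of $Z$ onto $\mathcal K$ is therefore $\Gamma^*(\sqrt d\,q)$ plus independent Gaussian noise of covariance $\tau^2(I-\Gamma^*\Gamma)$. The posterior precision of $\sqrt d\,q$ is
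$$
\Sigma^{-1}=I+\tau^{-2}\,\Gamma(I-\Gamma^*\Gamma)^{-1}\Gamma^*.
$$
The same formula holds for adaptive inputs. Each new linear functional is determined by the earlier transcript, so successive conditioning performs the same Gaussian updates as for a fixed design.

Let $\gamma_i<1$ be the singular values of $\Gamma$. Bernoulli's inequality and (12) give
$$
\det\Sigma^{-1}=\prod_i\Big(1+\frac{\tau^{-2}\gamma_i^2}{1-\gamma_i^2}\Big)\le\prod_i(1-\gamma_i^2)^{-1/\tau^2}\le p^{-3N/\tau^2}.
$$
The trace bound follows from $1-x\le-\log x$. ∎

We need two elementary estimates for $q\sim\mathcal N(0,I_d/d)$ with a Gaussian posterior of covariance $\Sigma/d$. If a unit column $\hat h$ and a row $\hat q$ are functions of the transcript, then for $x>0$,
$$
\Pr(q\hat h\ge x)\le\frac12+\frac{\mathbb E\operatorname{tr}(I-\Sigma)}{x^2d}, \tag{13}
$$
$$
\Pr(\|q-\hat q\|\le x)\le(ex^2)^{d/2}\,\mathbb E(\det\Sigma)^{-1/2}. \tag{14}
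$$
For (13), the posterior mean $\bar q$ satisfies $\mathbb E\|\bar q\|^2=\mathbb E\operatorname{tr}(I-\Sigma)/d$. When $\|\bar q\|<x$, the conditional probability is at most $1/2$ by symmetry, and Markov's inequality handles the other case. For (14), multiply the maximal posterior density by the bound $(2\pi ex^2/d)^{d/2}$ on the volume of the ball.

By Markov's inequality and (14) with no data, the event
$$
\mathcal E=\{1/100\le\|q\|\le10,\ \ \|E\|_*\le10\kappa\}
$$
has probability at least $0.96$. On it, $\|E\|_\infty\le15\kappa$ by (10).

### E.2 Proof of Proposition 6.6

Fix a learner with budget $N$ that succeeds on each member of $\mathcal P$ with probability at least $2/3$. We make three reductions.

- One output suffices. Pad the plant with zero outputs; the first column of a stabilizing controller then stabilizes the original plant.
- Rescaling the output rescales $\beta,\epsilon,\sigma$ together, so we may fix $\beta$ as convenient.
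- In (i)–(iii) we supply exact outputs, to which the learner can add its own noise.

All plants below are taken in a minimal realization.

**Proof of (i).** Suppose $N\le k/(200\eta)$. Put $c=2\beta\cdot32^k$ and
$$
F=\frac{c\,\eta^k}{(z-\lambda)^k}=\frac{\mathsf N}{b_a^k},\qquad\mathsf N=c\Big(-\frac{a+b_a}{1+a}\Big)^k.
$$
Let $T(\zeta)$ be the Taylor polynomial of degree $k-1$ of $(a+\zeta)^{-k}$. The absolute values of its coefficients sum to at most $a^{-2k}\binom{2k-1}{k}\le16^k$. For $Y=-c^{-1}(-1-a)^kT(b_a)$, the function $(1+\mathsf NY)/b_a^k$ is stable. By (D1), $s(F)\ge c/32^k=2\beta$.

The truncation $F_{[N]}=\sum_{t=1}^Nf_tw^t$ satisfies
$$
\|F_{[N]}\|_\infty\le c\,\eta^k\binom Nke^{\eta N}\le2\beta\Big(\frac{32e^{1.005}}{200}\Big)^k\le\beta.
$$
So both plants $\pm(F-F_{[N]})$ lie in $\mathcal P$, and both produce zero outputs throughout the experiment.

For any controller, their two characteristic functions are equal at $w=0$ and opposite at $w=a$. One of them therefore vanishes on $[0,a]$. The two success probabilities sum to at most $1$, a contradiction.

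**Proof of (ii).** Let $d=d_u-1\ge1$ and $\beta=10^{-4}/2$. Choose absolute constants $C_0$ large and $\kappa$ small so that
$$
22e^{-2C_0}+15\kappa\le\beta/4,\qquad e^{-2C_0}(1+22/\beta)\le1/2. \tag{15}
$$
Put $\mathsf B=b_a^k$, $t=\min(1,C_0/k)$ and $p=a^t$. With $\ell=\log\lambda$,
$$
0\le b_a(p)=\frac{\sinh((1-t)\ell/2)}{\sinh((1+t)\ell/2)}\le\frac{1-t}{1+t}.
$$
The last ratio is at most $e^{-2t}$, and it is zero when $t=1$. Hence
$$
0\le\mathsf B(p)\le e^{-2C_0},\qquad\log(1/p)\le C_0\eta/k.
$$
Thus the denominator nearly vanishes at a point within $O(\eta/k)$ of the circle. This is the source of the factor $k$.

Take $W$ from Lemma E.1 and define the strictly proper plant
$$
G=\frac{\mathsf N^\circ}{\mathsf B}-\Big(\frac{b_p(0)}{\mathsf B(0)},\,0\Big),\qquad\mathsf N^\circ=(b_p,\ wW).
$$
We bound its margin and its stable part on the event $\mathcal E$.

*The margin.* We have $\|wW\|_\infty\le21$. So $wW=pq+b_pU$ with $U$ stable and $\|U\|_\infty\le42$. Put $h=q^\top/(p\|q\|^2)$, which has norm at most $200$. The column $Y_0=(Uh;\,-h)$ satisfies $\mathsf N^\circ Y_0=-1$ and $\|Y_0\|_\infty\le10^4$. By (D1), $s(F)=s(G)\ge2\beta$.

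*The stable part.* Let $\Pi_+$ keep the nonnegative powers in the Laurent series on the unit circle. Then $\Delta=w\Pi_+(G/w)$. For a rational function vanishing at infinity, $\Pi_+$ gives the sum of its polar parts outside the disc. Using $b_p=(\phi_p-1)/p$ and $1/\mathsf B(1/p)=\mathsf B(p)$, we obtain
$$
\Delta=w\big(\mathsf B(p)\phi_p,\ \ \mathsf B(p)\phi_pq+\Pi_+(E/\mathsf B)\big).
$$
The function $E/\mathsf B$ is analytic on $1\le|w|\le R$, where $|\mathsf B|\ge1$. Hence $\|\Pi_+(E/\mathsf B)\|_*\le\|E\|_*$. By (10) and (15), $\|\Delta\|_\infty\le22\mathsf B(p)+15\kappa\le\beta/4$.

*What the controller reveals.* On $\mathcal E$, every $F+\Delta'$ with $\|\Delta'\|_\infty\le\beta$ lies in $\mathcal P$. So Lemma 6.5 applies with $\gamma=\beta$. With probability at least $0.96\cdot\frac23=0.64$, the event $\mathcal E$ holds and $K$ stabilizes $F$ with $\|Y\|_\infty\le1/\beta$ in (8).

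In that case $(1+\mathsf N^\circ Y)/\mathsf B$ is stable by (D1). The maximum principle and (15) give $|1+\mathsf N^\circ(p)Y(p)|\le1/2$. Let $Y_2$ consist of the last $d$ entries of $Y$. Since $\mathsf N^\circ(p)=(0,pq)$, the unit vector $\hat h=-Y_2(p)/\|Y_2(p)\|$ satisfies $q\hat h\ge\beta/2$.

By (D2), $\hat h$ is a function of $K$. Combining (13) and (11) gives
$$
0.14\,(\beta/2)^2d\le C_\kappa C_0N\eta/k.
$$
All constants are absolute, so $N\gtrsim dk/\eta$.

**Proof of (iii).** Let $d=d_u$ and $\beta=10$, so that $\epsilon\le10^{-8}$. Apply Lemma E.1 with $p=a$ and $\kappa=1/24000$, and let $G=wW/b_a$. Since $E(a)=0$ and $w\phi_a=a+b_a$,
$$
F=\frac{(a+b_a)q}{b_a}=-\frac{\lambda(1-a^2)q}{z-\lambda},\qquad\Delta=\frac{wE}{b_a}. \tag{16}
$$
The Hankel operator of $F$ has rank one and norm $a\|q\|$. So $s:=s(F)=a\|q\|$.

On $\mathcal E$ we have $1/200\le s\le10$ and $\|\Delta\|_\infty\le15\kappa\le(s-\epsilon)/4$. Lemma 6.5 therefore applies with $\gamma=s-\epsilon$. With probability at least $0.64$, the event $\mathcal E$ holds and (8) holds for $F$ with $\|Y\|_\infty\le1/\gamma$. We show that $K$ then determines $q$ accurately.

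Put $\psi=aqY$. Equation (8) reads $b_aX=1+\psi+b_a\psi/a$. Hence
$$
\psi(a)=-1,\qquad X(a)=(1-a^2)\psi'(a)-1/a.
$$
Since $\|\psi\|_\infty\le s/\gamma$, the Schwarz–Pick inequality gives
$$
|X(a)+1/a|\le s/\gamma-\gamma/s\le4\epsilon/s.
$$
The orthogonal projection of $q$ onto the line spanned by $Y(a)^\top$ is $q'=-Y(a)^\top/(a\|Y(a)\|^2)$. Its norm is at least $\gamma/a$, so
$$
\|q-q'\|^2\le(s^2-\gamma^2)/a^2\le80\epsilon.
$$
The row $\hat q=\mathsf x(a)\mathsf y(a)^\top/\|\mathsf y(a)\|^2$ is a function of $K$, and it equals $-aX(a)q'$. Thus $\|\hat q-q'\|\le4\epsilon$ and $\|\hat q-q\|\le10\sqrt\epsilon$.

Now (14) and (11) give
$$
0.64\le(100e\epsilon)^{d/2}\exp(C_\kappa N\eta/2).
$$
For $\epsilon\le10^{-8}$, this implies $C_\kappa N\eta\ge\frac d2\log(\beta/\epsilon)$.

**Proof of (iv).** Let $d=d_u$ and $\beta=1/400$, so that $\Lambda:=\sigma\sqrt\eta\ge e^2$. Take $G=F$ from (16), with $q\sim\mathcal N(0,I_d/d)$. It has the scalar realization
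$$
x_{t+1}=\lambda x_t-\lambda(1-a^2)qu_t,\qquad y_t=x_t+v_t.
$$
Put $t_0=\lfloor\log\Lambda/(2\eta)\rfloor\ge1$. Add to the transcript the exact state at times $t_0,2t_0,\dots$ of each rollout. This adds at most $N/t_0$ exact linear measurements of $q$.

Given the most recently known state, each output is equivalent to a measurement $qc+v_t$, where $c$ is known and $\|c\|\le2\lambda^{t_0}\sigma_u\sqrt d$. The posterior of $q$ therefore remains Gaussian, with covariance $\Sigma/d$ and $\Sigma\preceq I$.

An exact measurement lowers $\operatorname{tr}\Sigma$ by at most $1$. A noisy one lowers it by at most $\|c\|^2/(d\sigma_v^2)\le4\lambda^{2t_0}/\sigma^2\le4\eta/\Lambda$. Hence
$$
\operatorname{tr}(I-\Sigma)\le\frac N{t_0}+\frac{4N\eta}{\Lambda}\lesssim\frac{N\eta}{\log\Lambda}.
$$

When $\|q\|\ge1/100$, we have $s(F)\ge2\beta$, and Lemma 6.5 applies with $\gamma=\beta$. With probability at least $0.64$, we then have $aqY(a)=-1$ and $\|Y(a)\|\le1/\beta$. The unit vector $\hat h=-Y(a)/\|Y(a)\|$ is a function of $K$ by (D2), and it satisfies $q\hat h\ge\beta$. By (13), $\mathbb E\operatorname{tr}(I-\Sigma)\gtrsim d$. Therefore
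$$
N\gtrsim\frac d\eta\log\Lambda\asymp\frac{d_u}{\eta}\log\frac{\sigma\sqrt\eta}{\beta}.\qquad∎
$$
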